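\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{Prediction with second-guessing experts\\who look ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a perfectly mixable loss function, defensive forecasting has regret $O(\ln K)$ against $K$ experts whose advice depends continuously on the learner's current forecast. This paper shows that the guarantee is lost once the experts also see his next forecast, even if they are fixed in advance and see no outcomes. If they look $d\ge1$ steps ahead, the optimal regret over $N$ steps is of order $\min(N,\sqrt{dN\ln K})$, for all $N$, $d$, and $K\ge2$ and for every non-constant smooth perfectly mixable loss function. Randomization is of limited help even when the outcomes are fixed in advance: it leaves this order unchanged for quadratic loss and short look-ahead, and it saves only a logarithmic factor for log loss, unlimited look-ahead, and $N$ experts.
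\end{abstract}

\section{Introduction}

Many notions of regret compare a learner's forecasts with modifications of those same forecasts. Examples are internal regret \cite{FV} and regret to history-dependent replacement schemes \cite{Lehrer}, to continuous transformations \cite{SL}, and to finite-state transducers \cite{MY}. In all of them the modified forecast for step $n$ uses only what has happened up to step $n$.

For binary outcomes and an $\eta$-mixable loss function, Vovk (\cite{Vovk}, Theorem~3) showed that competing with such modifications costs nothing extra. Against $K$ ``second-guessing'' experts, whose advice is a continuous function of the current forecast, defensive forecasting ensures
\begin{equation}\label{eq:vovk}
  L_N\le\min_{k=1,\dots,K}L_N^k+\frac{\ln K}{\eta},
\end{equation}
where $L_N$ and $L_N^k$ are the total losses of the learner and of expert $k$ over $N$ steps. By Watkins's theorem (\cite{Vovk99}, Theorem~8), this bound with the largest admissible $\eta$ is optimal already for ordinary experts. Chernov, Kalnishkan, Zhdanov, and Vovk (\cite{CKZV}, \S4) extended (\ref{eq:vovk}) to finite outcome spaces and also derived it from a fixed point theorem.

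This paper asks how much more the experts can be allowed to see. The motivating example in \cite{Vovk} is an expert who tones down over-confident forecasts. An equally natural expert smooths erratic forecasts, say by a centred moving average, or moves sluggish forecasts to an earlier date. Such an expert needs a few of the learner's \emph{future} forecasts. We therefore consider continuous rules for revising the sequence of forecasts that may look $d$ steps ahead. The rules are announced before the game and have no access to the outcomes. (The appendix shows that without these restrictions there is no hope.)

One might expect a bound like (\ref{eq:vovk}), perhaps multiplied by $d+1$. Against one rule the regret is zero for any $d$, since the learner can play a fixed point of the rule. And delaying the feedback by $d$ steps only multiplies the regret term in (\ref{eq:vovk}) by $d+1$ for ordinary experts \cite{WO,packs}. Our main result, Theorem~\ref{thm:main}, is that the optimal regret is instead of order
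\begin{equation}\label{eq:rate}
  \min\bigl(N,\sqrt{dN\ln K}\bigr),\qquad d\ge1,\ K\ge2.
\end{equation}
Thus two rules that look one step ahead remove the advantage of mixability, and two rules that see the whole sequence force linear regret. The reason is that the learner must react to the outcomes to find the better rule, and his reactions tell the rules what the outcomes were. To my knowledge such experts have not been studied before, and the only lower bound available for them has been Watkins's, which does not grow with $N$.

The upper bound is proved in \S\ref{sec:upper} by combining known techniques; the main work is in the lower bounds. In \S\ref{sec:quad} we treat quadratic loss and short look-ahead. There the rules are affine up to truncation, and the bound holds even for a randomized learner facing outcomes fixed in advance. In \S\ref{sec:log} we show that under log loss such a learner can do better than (\ref{eq:rate}) when the look-ahead is unlimited: his optimal regret against $N$ rules is of order $N/\ln N$. In \S\ref{sec:general} we prove (\ref{eq:rate}) for all values of the parameters. These three sections can be read independently, except that \S\ref{sec:general} reuses the division into phases from \S\ref{sec:quad}.

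\section{Defensive forecasting with look-ahead}\label{sec:upper}

As in \cite{Vovk}, \S5, loss functions are taken in their standard form. Namely, $\lambda:\{0,1\}\times[0,1]\to[0,\infty]$ is continuous, finite for $p\in(0,1)$, and \emph{proper}: $q\lambda(1,p)+(1-q)\lambda(0,p)$ is minimized at $p=q$. Properness implies that $\lambda(0,p)$ is non-decreasing and $\lambda(1,p)$ is non-increasing in $p$. We also assume that $\lambda$ is \emph{$\eta$-mixable} for some $\eta>0$: for any $g^1,\dots,g^K\in[0,1]$ and any probability vector $w$ there is $p\in[0,1]$ with
\begin{equation}\label{eq:mix}
  e^{-\eta\lambda(\omega,p)}\ge\sum_k w_k e^{-\eta\lambda(\omega,g^k)},\qquad\omega=0,1.
\end{equation}
Put $B:=\max_\omega\lambda(\omega,1/2)$.

An \emph{expert with look-ahead $d$} is a continuous map $\gamma:[0,1]^N\to[0,1]^N$ whose $n$th component $\gamma_n(p)$ depends only on the $p_i$ with $i\le n+d$.

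\bigskip
\noindent\textsc{Prediction with experts who look ahead}
\begin{tabbing}
\quad\=\quad\=\kill
\>Experts announce $\gamma^1,\dots,\gamma^K$ with look-ahead $d$.\\
\>FOR $n=1,\dots,N$:\\
\>\>Learner announces $p_n\in[0,1]$.\\
\>\>Reality announces $\omega_n\in\{0,1\}$.\\
\>END FOR.\\
\>$L_N:=\sum_n\lambda(\omega_n,p_n)$.\\
\>$L_N^k:=\sum_n\lambda(\omega_n,\gamma_n^k(p))$, $k=1,\dots,K$.
\end{tabbing}

The \emph{regret} is $R:=L_N-\min_kL_N^k$, with $\infty-\infty:=0$. Define
\[
  a(N,K,d):=\sup_{\gamma^1,\dots,\gamma^K}\ \inf\ \max_{\omega\in\{0,1\}^N}R,
\]
the infimum being over Learner's deterministic strategies. Define $\tilde a(N,K,d)$ in the same way with randomized strategies and with $\E R$ in place of $R$; here the outcomes cannot depend on Learner's coin tosses. Clearly $\tilde a\le a\le BN$. For $d=0$, (\ref{eq:vovk}) gives $a\le(\ln K)/\eta$.

The next lemma lets Learner defend himself for several steps at once. It combines the fixed point argument of \cite{CKZV} with the use of H\"older's inequality by Adamskiy et al.\ (\cite{packs}, Lemma~1).

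\begin{lemma}\label{lem:pack}
Let $t\le\tau$ be positive integers, $w$ a probability vector, and $g^1,\dots,g^K:[0,1]^t\to[0,1]^t$ continuous maps. There is $p\in[0,1]^t$ such that, for all $\omega\in\{0,1\}^t$,
\[
  \exp\Bigl(-\frac\eta\tau\sum_{n=1}^t\lambda(\omega_n,p_n)\Bigr)
  \ge\sum_kw_k\exp\Bigl(-\frac\eta\tau\sum_{n=1}^t\lambda(\omega_n,g_n^k(p))\Bigr).
\]
\end{lemma}

\begin{proof}
The solutions of (\ref{eq:mix}) form a non-empty closed interval $F(g^1,\dots,g^K)$, and $F$ has a closed graph. By Kakutani's fixed point theorem there is $p$ with $p_n\in F(g_n^1(p),\dots,g_n^K(p))$ for all $n$. Multiply the corresponding inequalities (\ref{eq:mix}), raise the product to the power $1/\tau$, and apply H\"older's inequality with $\tau$ factors, of which $\tau-t$ are equal to $1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $N\ge1$, $K\ge2$, and $d\ge0$,
\[
  a(N,K,d)\le\frac{\ln K}{\eta}+2\sqrt{\frac{BdN\ln K}{\eta}}.
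\]
\end{theorem}

\begin{proof}
Divide the steps into alternating \emph{packs} of length $\tau$ and \emph{gaps} of length $d$, starting with a pack; the last piece may be shorter. In the gaps Learner predicts $1/2$. Given the past, the advice for a pack is then a known continuous function of the forecasts in that pack. Learner chooses these forecasts by Lemma~\ref{lem:pack}, with $w_k$ proportional to $e^{-\eta P^k/\tau}$, where $P^k$ is the loss of expert $k$ on the previous packs. (If all $P^k$ are infinite, there is nothing to prove.)

By induction, Learner's loss $P$ on the packs satisfies $e^{-\eta P/\tau}\ge\frac1K\sum_ke^{-\eta P^k/\tau}$. There are at most $N/\tau$ gaps, and so
\[
  R\le\frac{\tau\ln K}{\eta}+\frac{BdN}{\tau}.
\]
Take $\tau:=\lfloor\sqrt{\eta BdN/\ln K}\rfloor+1$.
\end{proof}

For $d=0$ this is (\ref{eq:vovk}).

\section{Affine experts and a randomized learner: quadratic loss function}\label{sec:quad}

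In this section $\lambda(\omega,p)=(p-\omega)^2$. We call an expert \emph{affine} if each $\gamma_n$ is an affine function of $p$ truncated to $[0,1]$.

Reality will use the Wright--Fisher model with mutation from population genetics. Divide $mM$ steps into $M$ \emph{generations} of length $m$, and let $\sigma_j$ be the average of $\omega_n-1/2$ over generation $j$, with $\sigma_0:=0$. Fix an integer $\tau$ with $m\le\tau\le M/4$ and put $\alpha:=1-1/\tau$. Given the earlier generations, the outcomes in generation $j$ are independent and equal $1$ with probability $1/2+\alpha\sigma_{j-1}$. The whole sequence is independent of Learner's coin tosses.

Let $\F_j$ be generated by all these coin tosses and the outcomes of the first $j$ generations. Then
\begin{equation}\label{eq:WF}
  \E(\sigma_{j+1}\mid\F_j)=\alpha\sigma_j,\qquad
  \E(\sigma_{j+1}^2\mid\F_j)=\frac1{4m}+\beta\sigma_j^2,
\end{equation}
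where $\beta:=\alpha^2(1-1/m)$. Put $r:=M/(M+1)$ and $X:=\sum_{j=1}^Mr^j\sigma_j$.

\begin{lemma}\label{lem:X}
$(\E|X|)^2\ge C_0M\tau$, where $C_0:=1/(3\cdot500^3)$.
\end{lemma}

\begin{proof}
Since $1/m\le1-\beta\le3/m$, for $i\ge m$ we have
\[
  \E\sigma_i^2=\frac{1-\beta^i}{4m(1-\beta)}\ge\frac{1-1/e}{12}>\frac1{20}.
\]
Also $\E\sigma_i\sigma_j=\alpha^{j-i}\E\sigma_i^2\ge0$ for $i\le j$, and $r^M\ge1/e$. Keeping only the terms with $\tau\le i\le M-\tau$ and $i\le j<i+\tau$, we get
\[
  \E X^2\ge e^{-2}\cdot\frac M2\cdot\frac{(1-1/e)\tau}{20}\ge\frac{M\tau}{500}.
\]

Now let $i\le j\le k\le l$. By (\ref{eq:WF}), $\E(\sigma_k^2\mid\F_j)$ equals $\beta^{k-j}\sigma_j^2$ plus a constant in $[0,1/4]$. As $|\sigma_i|,|\sigma_j|\le1/2$ and $\beta\le\alpha$,
\[
  |\E\sigma_i\sigma_j\sigma_k\sigma_l|
  =\alpha^{l-k}|\E\sigma_i\sigma_j\sigma_k^2|
  \le\alpha^{l-k}\,\frac{\alpha^{j-i}+\alpha^{k-j}}{16}.
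\]
Summing, $\E X^4\le24\cdot2M^2\tau^2/16=3M^2\tau^2$. It remains to use H\"older's inequality in the form $(\E|X|)^2\ge(\E X^2)^3/\E X^4$.
\end{proof}

The experts of the next lemma add two terms. The first moves Learner's forecasts one generation back and shrinks them slightly; it wins if the forecasts are bold. The second is a small offset whose initial sign distinguishes the two experts; it wins if the forecasts are timid.

\begin{lemma}\label{lem:affine}
Let $N=mM$ and $M\ge4m^2/C_0$. There are a value of $\tau$ and two affine experts with look-ahead $2m-1$ such that, on the random sequence above, every randomized strategy for Learner has $\E R\ge\frac14C_0^{3/2}m\sqrt M$.
\end{lemma}

\begin{proof}
Take $\tau:=\lfloor\sqrt{C_0M}/2\rfloor$, so that $m\le\tau\le M/4$, and put $\delta:=2\E|X|/M$. Let $y_j$ be the average of $p_n-1/2$ over generation $j$, with $y_{M+1}:=0$. Throughout generation $j$, expert $b\in\{-1,1\}$ advises the truncation of $1/2+x_j+z_j$, where
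\[
  x_j:=\alpha y_{j+1},\qquad z_0:=b\delta,\qquad z_j:=r\Bigl(z_{j-1}-\frac{2x_j}{M}\Bigr).
\]
Truncation does not increase the loss, so
\[
  \frac{L_N^b}{m}\le\frac M4+\sum_j\bigl((x_j+z_j)^2-2(x_j+z_j)\sigma_j\bigr).
\]
The recursion for $z_j$ says that $2x_j+z_j=M(z_{j-1}-z_j)$. Hence
\[
  (x_j+z_j)^2-x_j^2=Mz_j(z_{j-1}-z_j)\le\frac M2(z_{j-1}^2-z_j^2).
\]
Its solution is $z_j=r^jb\delta-\frac2M\sum_{i\le j}r^{j-i+1}x_i$. Write $T_i:=\sum_{j=i}^Mr^{j-i+1}\sigma_j$ and choose $b$ with $bX=|X|$. We obtain
\begin{equation}\label{eq:expert}
  \min_b\frac{L_N^b}{m}\le\frac M4+\sum_j(x_j^2-2x_j\sigma_j)+\frac{M\delta^2}{2}-2\delta|X|+\frac4M\sum_ix_iT_i.
\end{equation}
Here $x_M=0$. For $i<M$ the variable $x_i$ is $\F_{i+1}$-measurable, and (\ref{eq:WF}) gives $|\E(T_i\mid\F_{i+1})|\le(1+\tau)/2\le\tau$. So $\E x_iT_i\le\tau\E|y_{i+1}|$.

For Learner, we condition on the past at each step and then apply Jensen's inequality within each generation:
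\begin{equation}\label{eq:learner}
  \frac{\E L_N}{m}\ge\frac M4+\E\sum_j(y_j^2-2\alpha y_j\sigma_{j-1}).
\end{equation}
The sums $\sum_j\alpha y_j\sigma_{j-1}$ and $\sum_jx_j\sigma_j$ coincide, so they cancel when we subtract (\ref{eq:expert}) from (\ref{eq:learner}). This is where the look-ahead is used. Since $1-\alpha^2\ge1/\tau$, Lemma~\ref{lem:X} gives
\[
  \frac{\E R}{m}\ge\E\sum_j\Bigl(\frac{y_j^2}{\tau}-\frac{4\tau}{M}|y_j|\Bigr)+\frac{2(\E|X|)^2}{M}
  \ge-\frac{4\tau^3}{M}+2C_0\tau\ge C_0\tau.
\]
Finally, $\tau\ge\sqrt{C_0M}/4$.
\end{proof}

\begin{theorem}\label{thm:quad}
There are absolute constants $C_1,C_2>0$ such that, for quadratic loss,
\[
  \tilde a(N,K,d)\ge C_1\sqrt{dN\ln K}
\]
whenever $d\ge1$, $K\ge2$, and $N\ge C_2d^3\ln K$. The bound is witnessed by affine experts.
\end{theorem}

\begin{proof}
Put $\ell:=\lfloor\log_2K\rfloor$, $m:=\lceil d/2\rceil$, and $M:=\lfloor N/(\ell m)\rfloor$. Then $2m-1\le d$, and $M\ge4m^2/C_0$ if $C_2$ is large enough. Play $\ell$ \emph{phases} of length $mM$ with independent outcome sequences.

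Index the experts by $\{-1,1\}^\ell$. In phase $i$, expert $(b_1,\dots,b_\ell)$ applies expert $b_i$ of Lemma~\ref{lem:affine} to the forecasts of that phase. On the remaining steps all experts copy Learner. Then $R$ is the sum of the regrets in the phases, and
\[
  \E R\ge\tfrac14C_0^{3/2}\,\ell m\sqrt M\ge\tfrac14C_0^{3/2}\sqrt{\ell mN/2}.
\]
Some fixed outcome sequence gives at least this expected regret.
\end{proof}

By Theorem~\ref{thm:upper}, this bound is tight to within an absolute constant factor.

\section{Unlimited look-ahead and a randomized learner: log loss function}\label{sec:log}

In this section $\lambda(1,p)=-\ln p$, $\lambda(0,p)=-\ln(1-p)$, and $d=N$. Theorem~\ref{thm:upper} is now vacuous. A randomized learner, however, can limit what he discloses by looking at only a few of the outcomes.

A \emph{$\rho$-sample} is a random set $S\subseteq\{1,\dots,N\}$ containing each $n$ independently with probability $\rho\in(0,1)$. Let $\omega|_S\in\{0,1,*\}^N$ be $\omega$ with the entries outside $S$ replaced by $*$. A \emph{$\rho$-strategy} $f$ draws a $\rho$-sample $S$ and chooses $p_n\in(0,1)$ as a function of the first $n-1$ entries of $\omega|_S$. For a fixed $\omega$, let $\Lambda_f:=\E L_N$ and $\Gamma_f:=\E\min_kL_N^k$ when Learner follows $f$.

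\begin{lemma}\label{lem:double}
Suppose one of the $K$ experts always advises $1/2$, and let $\rho':=2\rho-\rho^2$. For each $\rho$-strategy $f$ there is a $\rho'$-strategy $f'$ such that, for all $\omega$,
\[
  \rho'\Lambda_{f'}\le\rho\Lambda_f+\rho\Gamma_f+\ln K.
\]
\end{lemma}

\begin{proof}
Define a distribution $Q$ on $\{0,1,*\}^N$ as follows. Draw independent $\rho$-samples $S$ and $S'$; their union $U$ is a $\rho'$-sample. Generate the entries in $S$ from left to right with the probabilities given by $f$ on the sample $S$. This determines the whole sequence $p$ of $f$'s forecasts. Choose $k$ uniformly, and generate the entries in $S'\setminus S$ independently with the probabilities $\gamma_n^k(p)$. Put $*$ outside $U$.

Because of the constant expert, $Q$ is positive everywhere. Let $f'$ predict the $Q$-probability that the $n$th entry is $1$, given the earlier entries and given that the $n$th entry is not $*$.

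Fix $\omega$, and let $H$ be the entropy of $U$ in nats. Expand $-\ln Q(\omega|_U)$ by the chain rule, revealing at each step first whether $n\in U$ and then, if so, $\omega_n$. The event $n\in U$ has probability $\rho'$ and is independent of the past. So the terms of the first kind have total expectation at least $H$, by Gibbs's inequality, and those of the second kind have total expectation $\rho'\Lambda_{f'}$. Thus
\[
  \E\bigl(-\ln Q(\omega|_U)\bigr)\ge H+\rho'\Lambda_{f'}.
\]

On the other hand, let $q(S,S')$ be the probability, given $S$ and $S'$, that the generated entries agree with $\omega$. Then $Q(\omega|_U)$ is the probability of the set $U$ times $\E(q(S,S')\mid U)$. Jensen's inequality gives
\[
  \E\bigl(-\ln Q(\omega|_U)\bigr)\le H+\E\bigl(-\ln q(S,S')\bigr).
\]
Let $p$ be the forecasts of $f$ on $\omega|_S$, and let $k$ minimize $L_N^k$ for these forecasts. Both are independent of $S'$, and
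\[
  -\ln q(S,S')\le\sum_{n\in S}\lambda(\omega_n,p_n)+\sum_{n\in S'}\lambda(\omega_n,\gamma_n^k(p))+\ln K.
\]
The right-hand side has expectation $\rho\Lambda_f+\rho\Gamma_f+\ln K$.
\end{proof}

\begin{theorem}\label{thm:log}
For log loss and $N>\log_2(K+1)$,
\[
  \tilde a(N,K,N)\le\frac{8N\ln2}{\log_2\bigl(N/\log_2(K+1)\bigr)}.
\]
For $K\ge N\ge32$,
\[
  \tilde a(N,K,N)\ge\frac{N\ln2}{4\log_2N}.
\]
In particular, $\tilde a(N,K,N)$ is of order $N/\ln N$ when $32\le N\le K\le2^{\sqrt N}-1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Add the constant expert $1/2$ to the pool, and put $J:=\lfloor\log_2(N/\log_2(K+1))\rfloor$. If $J=0$, always predicting $1/2$ suffices. Otherwise let $\rho_0:=2^{-J}$ and let $f_0$ always predict $1/2$. Repeated use of Lemma~\ref{lem:double} gives $\rho_j$-strategies $f_j$ with $\rho_j=1-(1-\rho_0)^{2^j}$. Put $w_j:=2^{J-j}\rho_j$. Then $w_0=1$, and $w_j\ge1/2$ for $j\le J$ because $1-e^{-t}\ge t/2$ on $[0,1]$. The lemma can be rewritten as
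\[
  w_j(\Lambda_{f_j}-\Gamma_{f_j})\le2w_j\Lambda_{f_j}-2w_{j+1}\Lambda_{f_{j+1}}+2^{J-j}\ln(K+1).
\]
The sum of the right-hand sides over $j=0,\dots,J$ is at most
\[
  2N\ln2+2^{J+1}\ln(K+1)\le4N\ln2.
\]
Learner draws $j\in\{0,\dots,J\}$ with probability proportional to $w_j$ and follows $f_j$. His expected regret is at most $8N\ln2/(J+1)$.

\emph{Lower bound.} Let $J$ now be the largest integer with $(J+1)2^J\le N$. Then $J\ge3$, $2^{J+2}\le N$, and $N<(J+2)2^{J+1}\le2^{J+1}\log_2N$. Take consecutive segments $0,\dots,J$ of length $2^J$. Segment $0$ consists of fair coin tosses. To obtain segment $i+1$, choose the left or the right half of segment $i$ by a fresh coin toss and write each of its outcomes twice. Segment $J$ is then constant. Any remaining outcomes are $0$.

There is one expert for each guess of the $J$ halves and of the final constant. On the guessed half of segment $i<J$, his advice for a step is the average of Learner's forecasts for the two corresponding steps of segment $i+1$. On segment $J$ he advises the guessed constant, and elsewhere he copies Learner. Together with the constant expert $1/2$, this makes $2^{J+1}+1\le K$ experts.

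We may assume $\E L_N<\infty$, as otherwise the constant expert gives $\E R=\infty$. Let $A_i$ be Learner's loss on segment $i$ and $A_i'$ his loss on its chosen half. The choice of the half is independent of the play up to the end of segment $i$, so $\E A_i'=\E A_i/2$. By convexity, the expert whose guesses are right loses at most $A_{i+1}/2$ on that half. Therefore
\[
  \E R\ge\sum_{i<J}\frac{\E A_i-\E A_{i+1}}2+\E A_J\ge\frac{\E A_0}2\ge2^{J-1}\ln2\ge\frac{N\ln2}{4\log_2N}.\qedhere
\]
\end{proof}

Telescoping over a chain of learners, each competing with the modifications of its neighbour, is also the idea behind the swap regret algorithms of Dagan et al.\ \cite{DDFG} and Peng and Rubinstein \cite{PR}.

\section{The optimal order of regret: perfectly mixable loss functions}\label{sec:general}

We return to the setting of \cite{Vovk}, in which Reality sees $p_n$ before choosing $\omega_n$. The function $\psi(p):=\lambda(0,p)-\lambda(1,p)$ is non-decreasing. Call $\lambda$ \emph{regular} if there are $\mu>0$ and an interval of positive length in $(0,1)$ on which
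\begin{equation}\label{eq:regular}
  \psi(p')-\psi(p)\ge\mu(p'-p)\quad\text{whenever }p'\ge p.
\end{equation}
Every $\lambda$ that is continuously differentiable on $(0,1)$ and not constant in $p$ is regular. This includes the quadratic and log loss functions.

Write $I_t:=[c-th,c+th]$, where $c$ and $h\in(0,1/16]$ are fixed so that $I_5\subset(0,1)$ and (\ref{eq:regular}) holds on $I_5$. Let $\rho\in(0,1/2)$ be the distance from $I_4$ to $\{0,1\}$. Define
\[
  G(v,q,o):=2v(o-q)-v^2=(q-o)^2-(q+v-o)^2.
\]
This is the gain in quadratic loss from correcting a forecast $q$ by $v$ when the outcome is $o$. Our first lemma converts it into a gain under $\lambda$.

\begin{lemma}\label{lem:transfer}
There is a continuous function $\phi:I_4\times[-1,1]\to I_5$ such that
\[
  \lambda(o,q)-\lambda(o,\phi(q,v))\ge\frac{\mu h}2G(v,q,o),\qquad o=0,1.
\]
\end{lemma}

\begin{proof}
Define $\phi=\phi(q,v)\in I_5$ by $\psi(\phi)=\psi(q)+\mu hv$. By (\ref{eq:regular}), $\phi$ is well defined and continuous, and $|\phi-q|\le h|v|$. Extend $o\mapsto\lambda(o,q)-\lambda(o,\phi)$ to an affine function on $[0,1]$. Its slope is $\mu hv$, and by properness it is non-negative at $o=\phi$. So it is at least
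\[
  \mu hv(o-\phi)\ge\mu h\bigl(v(o-q)-hv^2\bigr)\ge\frac{\mu h}2G(v,q,o).\qedhere
\]
\end{proof}

The next lemma is essentially the case $d=1$, $K=2$. Reality behaves like a thermostat: she repeats her last outcome until the forecast has moved well towards it, and then switches. Each switch rewards an expert who looks one step ahead. If there are few switches, the long runs can be exploited instead. To stop Learner from making the runs cancel out, Reality slowly moves the set point $x_j$ of the thermostat.

For a number of rounds $M\ge1$, put
\[
  g:=h^{3/2}M^{-1/4}\le\frac h4,\qquad
  \epsilon:=\frac{h^2}{6gM},\qquad
  \delta:=\frac{\rho g}{4h^2}.
\]
Consider a sequence $(q_j,o_j)\in I_4\times\{0,1\}$, $j=1,\dots,M$. Set $o_0:=1$, $s_j:=2o_j-1$, and $x_0:=c$. If $x_{j-1}$ is an end-point of $I_1$, let $x_j:=x_{j-1}$. Otherwise let $x_j$ be the point of $I_1$ nearest to $x_{j-1}+\epsilon(o_j-q_j)$. The sequence is \emph{admissible} if, for all $j$,
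\begin{equation}\label{eq:admissible}
  \begin{aligned}
    o_j=o_{j-1}&\ \Longrightarrow\ s_{j-1}(q_j-x_{j-1})\le3h-g,\\
    o_j\ne o_{j-1}&\ \Longrightarrow\ s_{j-1}(q_j-x_{j-1})\ge3h-2g.
  \end{aligned}
\end{equation}

The experts know neither $o_j$ nor $x_j$. As a substitute for $x_j$ they use the play operator of the theory of hysteresis \cite{KP}: $z_0:=c$, and $z_j$ is the point of $[q_j-3h,q_j+3h]$ nearest to $z_{j-1}$. Since $q_j\in I_4$, we always have $z_j\in I_1$. With $q_{M+1}:=c$, define two sequences of corrections,
\[
  v_j^b:=\frac{(q_{j+1}-q_j)+\delta(b-z_j)}2,\qquad b\in\{c-h,c+h\}.
\]
Each $v_j^b$ is a continuous function of $q_1,\dots,q_{j+1}$, and $|v_j^b|\le4h+\delta h\le1$.

\begin{lemma}\label{lem:thermostat}
For every admissible sequence,
\[
  \max_b\sum_{j=1}^MG(v_j^b,q_j,o_j)\ge h\Bigl(\frac{\rho^2\sqrt M}8-5\Bigr).
\]
\end{lemma}

\begin{proof}
Let $D$ be the number of \emph{switches}, i.e., of $j\ge1$ with $o_j\ne o_{j-1}$. Let $b$ be an end-point of $I_1$ nearest to $x_M$. We bound the gains of the two parts of $v_j^b$ separately.

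\emph{The first part.} Put $f(q,o):=(q-o)^2-(c-o)^2=q^2-c^2-2o(q-c)$. Since $f(q_{M+1},o_M)=0$, summation by parts gives
\[
  \sum_jG(q_{j+1}-q_j,q_j,o_j)=f(q_1,o_0)+2\sum_j(o_{j-1}-o_j)(q_j-c).
\]
We have $f(q_1,o_0)\ge-8h$. At a switch, $o_{j-1}-o_j=s_{j-1}$, and (\ref{eq:admissible}) gives $s_{j-1}(q_j-c)\ge3h-2g-h\ge h$. Hence
\begin{equation}\label{eq:shift}
  \sum_jG(q_{j+1}-q_j,q_j,o_j)\ge2hD-8h.
\end{equation}

\emph{The second part.} Write $\sum_j(b-z_j)(o_j-q_j)=\Sigma_1+\Sigma_2$, where
\[
  \Sigma_1:=\sum_j(b-x_{j-1})(o_j-q_j),\qquad
  \Sigma_2:=\sum_j(x_{j-1}-z_j)(o_j-q_j).
\]
For every $j$,
\[
  \epsilon(b-x_{j-1})(o_j-q_j)\ge(b-x_{j-1})(x_j-x_{j-1})\ge\frac{(b-x_{j-1})^2-(b-x_j)^2}2.
\]
Indeed, the first inequality is an equality except at the round where $x_j$ first reaches an end-point; that end-point is $b$, and the move towards it is only shortened. Summing, we get $\Sigma_1\ge0$ always, and $\Sigma_1\ge h^2/(2\epsilon)=3gM$ if $x_M=b$.

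For $\Sigma_2$, split $1,\dots,M$ into at most $D+1$ maximal runs of equal $o_j$. Consider a run of ones starting at round $t$; runs of zeros are symmetric. If $t$ is a switch, (\ref{eq:admissible}) gives $z_t\le q_t+3h\le x_{t-1}+2g$. At each round $j$ of the run that is not a switch, it gives
\[
  z_j\le\max(z_{j-1},q_j-3h)\le\max(z_{j-1},x_{j-1}-g).
\]
If $t$ is not a switch, then $t=1$ and $z_0=x_0$. As $x_j$ does not decrease along the run, in both cases
\[
  z_j\le\max(x_{t-1}+2g,\;x_{j-1}-g)
\]
throughout the run. So $x_{j-1}-z_j\ge-2g$ always, and $x_{j-1}-z_j\ge g$ once $x_{j-1}\ge x_{t-1}+3g$.

The first of these facts shows that $\Sigma_2\ge-2gM$. Therefore $\Sigma_1+\Sigma_2\ge gM$ if $x_M=b$. If $x_M\ne b$, then $x_j-x_{j-1}=\epsilon(o_j-q_j)$ for all $j$. In that case the sum of $|o_j-q_j|$ over the rounds of the run with $x_{j-1}<x_{t-1}+3g$ is at most $3g/\epsilon+1$. The run thus contributes at least $g\sum|o_j-q_j|-3g(3g/\epsilon+1)$ to $\Sigma_2$, the sum being over the whole run. Since $|o_j-q_j|\ge\rho$, in both cases
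\[
  \Sigma_1+\Sigma_2\ge\rho gM-(D+1)\Bigl(\frac{9g^2}\epsilon+3g\Bigr).
\]
Our choice of parameters gives
\[
  2\delta\Bigl(\frac{9g^2}\epsilon+3g\Bigr)=27\rho h^2+\frac{3\rho h}{2\sqrt M}\le2h,
  \qquad
  4h^2\delta^2M=\delta\rho gM=\frac{\rho^2h\sqrt M}4.
\]
Using $|b-z_j|\le2h$, we conclude that
\begin{equation}\label{eq:offset}
  \sum_jG(\delta(b-z_j),q_j,o_j)\ge2\delta(\Sigma_1+\Sigma_2)-4h^2\delta^2M
  \ge\frac{\rho^2h\sqrt M}4-2h(D+1).
\end{equation}

Since $G$ is concave in $v$, the sum in the lemma is at least the average of the bounds (\ref{eq:shift}) and (\ref{eq:offset}), in which $D$ cancels.
\end{proof}

To obtain the dependence on $d$, we replace each round by a block of $m$ steps. Reality cannot simply repeat one outcome throughout a block, since Learner would exploit the repetition. Instead she uses the bisection strategy that makes thresholds impossible to learn on-line \cite{Littlestone}. An expert who sees the whole block can sort the forecasts, and so knows on which half of the block to act.

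\begin{lemma}\label{lem:blocks}
Let $N=mM$. There are two experts with look-ahead $2m-1$ and a strategy for Reality such that, whatever Learner does,
\[
  R\ge\frac{\mu h^2m}4\Bigl(\frac{\rho^2\sqrt M}8-6\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\hat p_n$ be the point of $I_4$ nearest to $p_n$, and put $\zeta:=\min(g3^{-m}/2,\,h/(2M))$. Divide the steps into $M$ blocks of length $m$. Let $q_j$ be the $\lceil m/2\rceil$th smallest $\hat p_n$ in block $j$. At least $m/2$ of the $\hat p_n$ in the block are $\le q_j$, and at least $m/2$ are $\ge q_j$.

\emph{Reality.} She starts block $j$ with the interval
\[
  \Theta_j:=\{x_{j-1}+s_{j-1}t:3h-2g\le t\le3h-g\},
\]
which lies in the interior of $I_4$. If $\hat p_n$ is at most the midpoint of her current interval, she plays $\omega_n=1$ and keeps the upper third of the interval. Otherwise she plays $\omega_n=0$ and keeps the lower third. Any point $\theta\in\Theta_j$ that survives the block satisfies, for all $n$ in the block,
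\begin{equation}\label{eq:margin}
  \omega_n=1\Longrightarrow\hat p_n\le\theta-\zeta,\qquad
  \omega_n=0\Longrightarrow\hat p_n\ge\theta+\zeta.
\end{equation}
She then sets $o_j:=1$ if $q_j<\theta$ and $o_j:=0$ otherwise, and computes $x_j$. Because $\theta\in\Theta_j$, the sequence $(q_j,o_j)$ is admissible. If $p_n$ lies above $I_4$, then $\omega_n=0$, and if it lies below $I_4$, then $\omega_n=1$. Hence $\lambda(\omega_n,p_n)\ge\lambda(\omega_n,\hat p_n)$.

\emph{The experts.} For $n$ in block $j$, let $t_n^\pm$ be the truncation of $1\mp(\hat p_n-q_j)/\zeta$ to $[0,1]$. Each of the two sums $\sum_it_i^\pm$ over the block is at least $m/2$. So the weights
\[
  u_n^\pm:=\frac m2\cdot\frac{t_n^\pm}{\sum_it_i^\pm}
\]
are continuous in $p$, lie in $[0,1]$, and sum to $m/2$ over the block. Expert $b$ advises $\phi(\hat p_n,u_nv)$, where $v:=v_j^b$, and $u_n:=u_n^+$ if $v\ge0$ and $u_n:=u_n^-$ otherwise. The product $u_nv$ is continuous in $p$ and depends only on blocks $1,\dots,j+1$. So this is an expert with look-ahead $2m-1$.

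\emph{The regret.} Suppose $v\ge0$ and $u_n>0$. Then $\hat p_n<q_j+\zeta$. If $o_j=1$, then $q_j\le\theta-\zeta$ by (\ref{eq:margin}), so $\hat p_n<\theta$ and $\omega_n=1$. Thus $\omega_n\ge o_j$ in any case, and
\[
  v(\omega_n-\hat p_n)\ge v(o_j-q_j)-\zeta.
\]
By symmetry the same inequality holds when $v<0$ and $u_n>0$. Summing over the block and using $u_n^2\le u_n$,
\[
  \sum_nG(u_nv,\hat p_n,\omega_n)\ge\frac m2\bigl(G(v,q_j,o_j)-2\zeta\bigr).
\]
Now sum over the blocks, use $2\zeta M\le h$, and apply Lemmas~\ref{lem:transfer} and~\ref{lem:thermostat}.
\end{proof}

\begin{theorem}\label{thm:main}
For every regular perfectly mixable loss function there are constants $C_3,C_4>0$ such that, for all $N\ge1$, $K\ge2$, and $d\ge1$,
\[
  C_3\min\bigl(N,\sqrt{dN\ln K}\bigr)\le a(N,K,d)\le C_4\min\bigl(N,\sqrt{dN\ln K}\bigr).
\]
\end{theorem}

\begin{proof}
The upper bound follows from $a\le BN$ and Theorem~\ref{thm:upper}, since $\ln K\le\sqrt{dN\ln K}$ when $\ln K\le N$.

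For the lower bound, let $M_0:=\lceil(96/\rho^2)^2\rceil$ and first suppose $N\ge M_0$. Put
\[
  \ell:=\min\Bigl(\lfloor\log_2K\rfloor,\Bigl\lfloor\frac N{M_0}\Bigr\rfloor\Bigr),\quad
  m:=\min\Bigl(\Bigl\lceil\frac d2\Bigr\rceil,\Bigl\lfloor\frac N{\ell M_0}\Bigr\rfloor\Bigr),\quad
  M:=\Bigl\lfloor\frac N{\ell m}\Bigr\rfloor\ge M_0.
\]
Use Lemma~\ref{lem:blocks} in $\ell$ phases with $2^\ell\le K$ experts, as in the proof of Theorem~\ref{thm:quad}. On the remaining steps the experts copy Learner and Reality chooses an outcome with finite loss. Then
\[
  R\ge\frac{\mu h^2\rho^2}{64}\,\ell m\sqrt M\ge\frac{\mu h^2\rho^2}{64}\sqrt{\frac{\ell mN}2}.
\]
This suffices, because $\ell m\ge\min\bigl(\frac14d\log_2K,\,N/(2M_0)\bigr)$.

If $N<M_0$, we only need a positive constant lower bound. Let two experts advise $\phi(c,\rho)$ and $\phi(c,-\rho)$ at the first step, and let $\omega_1=1$ exactly when $p_1\le c$. Treat the remaining steps as above. Lemma~\ref{lem:transfer} gives $R\ge\mu h\rho^2/2$.
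\end{proof}

Reality's strategy forces the lower bound in every play. So randomization cannot help Learner as long as she sees $p_n$ before her move.

No attempt has been made to optimize the constants, and two questions are left open. One is whether Theorem~\ref{thm:main} holds for non-constant loss functions that are not regular. The other is the order of $\tilde a(N,K,d)$ outside the cases covered by Theorems~\ref{thm:quad} and~\ref{thm:log}, for example for two experts with unlimited look-ahead.

\appendix
\section*{Appendix: Experts who also see the outcomes}

In \cite{Vovk} an expert chooses his function afresh at each step, so it may depend on the past outcomes. If such an expert may also look one step ahead, he can force linear regret on his own.

\begin{theorem}
Under quadratic loss, let a single expert advise $(1+\omega_{n-1}+p_{n+1})/4$ at step $n$, where $\omega_0$ and $p_{N+1}$ stand for $1/2$. For every randomized strategy for Learner there is an outcome sequence on which $\E R\ge3(N-1)/224$.
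\end{theorem}

\begin{proof}
Use the random sequence of \S\ref{sec:quad} with $m=1$ and $\alpha=1/2$, so that each outcome repeats the previous one with probability $3/4$. Write $y_n:=p_n-1/2$ and $\sigma_n:=\omega_n-1/2$. The advice is the average of $1/2+y_{n+1}/2$ and $1/2+\sigma_{n-1}/2$.

The expected regret to the first of these is at least $\frac34\E\sum_ny_n^2$, by the cancellation in the proof of Lemma~\ref{lem:affine}. The second is the conditional mean of $\omega_n$, so the expected regret to it is $\E\sum_n(y_n-\sigma_{n-1}/2)^2$. By convexity, $\E R$ is at least the average of these two quantities. For $n\ge2$ we have $\sigma_{n-1}/2=\pm1/4$, and $\frac34y^2+(y\mp\frac14)^2\ge\frac3{112}$ for all $y$.
\end{proof}

\end{document}
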